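\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\hh}{\bm{\mathcal H}}
\newcommand{\vv}{{\bm V}}
\newcommand{\Ss}{{\bm S}}
\newcommand{\JJ}{{\bm J}}
\newcommand{\EE}{{\bm E}}
\newcommand{\dE}{\dot{\bm E}}
\newcommand{\NN}{{\bm N}}
\newcommand{\x}{{\bm x}}
\newcommand{\z}{{\bm z}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\prox}{prox}

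\title[Shadows of convex primal-dual splittings]{Which fixed point
iterations are shadows of convex primal-dual splittings?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The relaxed primal-dual algorithm is a Krasnosel'ski\u{\i}--Mann (KM)
iteration modulo the kernel of a monotone self-adjoint operator $\vv$,
built from the linear operator of the problem and the preconditioners.
We ask which KM iterations arise in this way from convex optimization
problems. For $d\ge2$, we prove that all the firmly nonexpansive
operators on $\R^d$ arise if and only if $\dim\ker\vv\ge d$ and the
primal or the dual space has dimension at least $2d$. A single KM
trajectory already forces the condition on the kernel. Under the second
condition alone, the worst-case error with which these operators can be
approximated is $\sqrt{1-\kappa_d}$ up to absolute constants, where
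$\kappa_d$ is the $d$th singular value of the preconditioned linear
operator. This error vanishes precisely when $\dim\ker\vv\ge d$ or the
range of $\vv$ is not closed. We specialize the results to
Douglas--Rachford splitting and to total variation reconstruction.
\end{abstract}

\maketitle

\section{Introduction}
This paper deals with a converse to the fixed point interpretation of
primal-dual splitting given by Brice\~no-Arias and Rold\'an \cite{BR}.
We work with the following problem.

\begin{pro}\label{prob}
Let $\H$ and $\G$ be real Hilbert spaces, let $f$ and $g$ be proper
lower semicontinuous convex functions on $\H$ and $\G$, respectively,
and let $L\colon\H\to\G$ be linear and bounded. Find
$(x,u)\in\hh=\H\oplus\G$ such that $0\in\partial f(x)+L^*u$ and
$0\in\partial g^*(u)-Lx$.
\end{pro}

These are the optimality conditions for minimizing $f+g\circ L$. Fix
strongly monotone self-adjoint bounded operators $\Upsilon$ on $\H$ and
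$\Sigma$ on $\G$ such that $K=\sqrt\Sigma L\sqrt\Upsilon$ satisfies
$\|K\|\le1$. They are called \emph{critical} if $\|K\|=1$. The relaxed
primal-dual algorithm \cite{CP,Condat,Vu} reads
\begin{equation}\label{e:alg}
\x_{n+1}=(1-\lambda_n)\x_n+\lambda_n\JJ\x_n,\qquad
\JJ\colon(x,u)\mapsto(p,q),\quad
\begin{cases}
p=J_{\Upsilon\partial f}(x-\Upsilon L^*u)\\
q=J_{\Sigma\partial g^*}\big(u+\Sigma L(2p-x)\big).
\end{cases}
\end{equation}
The operator $\JJ$ is firmly nonexpansive for the seminorm
$\|\x\|_\vv=\scal{\x}{\vv\x}^{1/2}$, where
\[
\vv\colon\hh\to\hh\colon(x,u)\mapsto
(\Upsilon^{-1}x-L^*u,\ \Sigma^{-1}u-Lx).
\]
For $\|K\|<1$ this makes \eqref{e:alg} a proximal point algorithm
\cite{HY}. Critical step-sizes are treated in finite dimension in
\cite{Condat}. In \cite{BR}, assuming that $\ran\vv$ is closed, the
projections of the iterates onto $\ran\vv$, called their
\emph{shadows}, are shown to form a Krasnosel'ski\u{\i}--Mann (KM)
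sequence
\begin{equation}\label{e:KM}
w_{n+1}=(1-\lambda_n)w_n+\lambda_nTw_n
\end{equation}
for a firmly nonexpansive operator $T$. Convergence is also known
without the closed range assumption \cite{BCLN}, which can indeed fail
\cite{BMSW}; see \cite{OV} for a reduction to Douglas--Rachford
splitting (DRS). In these works a kernel or a non-closed range is a
difficulty in the proofs, and the conclusions are much the same as for
$\|K\|<1$.

We ask \emph{which operators $T$ occur}, for given $L$, $\Sigma$, and
$\Upsilon$, as $f$ and $g$ vary. An \emph{embedding} of a real Hilbert
space $\X$ is an affine map $\EE\colon\X\to\hh$ such that
$\|\EE w-\EE w'\|_\vv=\|w-w'\|$ for all $w,w'$. Affinity is no
restriction, since such a map is automatically affine modulo $\ker\vv$.
We call $T\colon\X\to\X$ a \emph{convex shadow} if, for some $f$, $g$,
and some embedding $\EE$,
\begin{equation}\label{e:shadow}
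(\forall w\in\X)\quad \JJ\EE w-\EE Tw\in\ker\vv .
\end{equation}
The shadows of \eqref{e:alg} started at $\EE w_0$ are then an isometric
copy of \eqref{e:KM}. We measure the failure of \eqref{e:shadow} by
\begin{equation}\label{e:Delta}
\Delta_d=\sup_T\ \inf_{f,g,\EE}\ \sup_{\|w\|\le1}
\|\JJ\EE w-\EE Tw\|_\vv ,
\end{equation}
where $T$ runs over the firmly nonexpansive operators on $\R^d$ with
$T0=0$. If $\partial f$ and $\partial g$ are replaced by arbitrary
maximally monotone operators $A$ and $B$, the question is trivial: for
$B=0$ and $u_0=0$, \eqref{e:alg} is the proximal point algorithm for
$A$, whatever $L$ and $\Sigma$ are. Thus $\Delta_d$ measures how far
convex optimization is from monotone inclusions, as seen by the
algorithm.

The closest results we know concern DRS. Eckstein \cite{Eckstein}
noticed that the DRS operator of two convex functions need not be a
proximity operator, and this is generic for symmetric linear relations
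\cite{BSW}. In \cite{AZ} two lines in the plane are shown to attain the
worst-case residual of unrelaxed DRS over all monotone inclusions. On
the other hand, a monotone operator need not be the sum of a
subdifferential and a skew linear map \cite{BW}, but it can be
represented by a saddle function \cite{Krauss} or a convex function
\cite{Fitz} of twice as many variables.

Our main results are the following, where $d\ge2$.
\begin{enumerate}
\item Every firmly nonexpansive operator on $\R^d$ is a convex shadow if
and only if $\dim\ker\vv\ge d$ and $\max\{\dim\H,\dim\G\}\ge2d$. The
same holds for infinite $d$ (Theorem~\ref{t:exact}).
\item If $\max\{\dim\H,\dim\G\}\ge2d$, then
$c\sqrt{1-\kappa_d}\le\Delta_d\le5\sqrt{1-\kappa_d}$, where $\kappa_d$
is the $d$th singular value of $K$ and $c>0$ is an absolute constant.
In particular, $\Delta_d>0$ if and only if $\ran\vv$ is closed and
$\dim\ker\vv<d$ (Theorem~\ref{t:approx}).
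\item There is a single KM trajectory in $\R^d$ which no convex problem
reproduces unless $\dim\ker\vv\ge d$ (Theorem~\ref{t:orbit}).
\end{enumerate}
So the component of the iterates in $\ker\vv$, which is discarded when
passing to the shadows, is what allows the shadows to be arbitrary. The
positive halves of these statements follow quickly from Fitzpatrick's
representation. Our main contribution consists of the matching
obstructions, which have to hold for all $f$, $g$, and $\EE$ at once.

Section~\ref{s:prel} contains the notation and an inequality satisfied
by all convex problems. The three theorems are proved in
Section~\ref{s:main}, and the case $L=\id$ is considered in
Section~\ref{s:DR}. In Section~\ref{s:TV} we estimate $\Delta_d$ for the
total variation model of \cite{BR}. The trajectory used in
Theorem~\ref{t:orbit} is constructed in the Appendix.

\section{Notation and Preliminaries}\label{s:prel}

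\subsection{Notation and the primal-dual operator}
We follow the terminology of \cite{BC}. In particular, $J_C=(\id+C)^{-1}$,
and the firmly nonexpansive operators on $\X$ are the resolvents of the
maximally monotone ones. Dimension means Hilbert dimension, $\B$ is the
closed unit ball, $N_\B$ is its normal cone operator, and
$s^+=\max\{s,0\}$. The linear part of an embedding $\EE$ is denoted by
$\dE$. All constants implied by $O(\cdot)$ are absolute. Given a bounded
skew operator $S$, a subspace $\mathcal L$ is \emph{isotropic} if
$S\mathcal L\perp\mathcal L$. Subdifferentials of convex functions are
paramonotone \cite{Iusem}, that is,
\begin{equation}\label{e:para}
\zeta\in\partial\phi(z),\ \ \zeta'\in\partial\phi(z'),\ \
\scal{\zeta-\zeta'}{z-z'}=0\quad\Rightarrow\quad
\zeta\in\partial\phi(z'),\ \ \zeta'\in\partial\phi(z).
\end{equation}

The substitution $(x,u)=(\sqrt\Upsilon x',\sqrt\Sigma u')$ replaces
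$(f,g^*,L,\Upsilon,\Sigma)$ by
$(f\circ\sqrt\Upsilon,g^*\circ\sqrt\Sigma,K,\id,\id)$. It preserves the
seminorm, the dimension of $\ker\vv$, and the closedness of $\ran\vv$.
Hence, in all proofs we assume that $\Upsilon=\id$, $\Sigma=\id$, and
$L=K$. Set $\Phi(x,u)=f(x)+g^*(u)$ and $\Ss(x,u)=(K^*u,-Kx)$. Then $\Ss$
is skew, $\|\Ss\|\le1$, and the definition of $\JJ$ amounts to
\begin{equation}\label{e:incl}
\vv(\x-\JJ\x)-\Ss\JJ\x\in\partial\Phi(\JJ\x).
\end{equation}
Isotropy in $\hh$ refers to $\Ss$. The $d$th singular value of $K$ is
\[
\kappa_d=\sup_{\mathcal F\subset\H,\ \dim\mathcal F=d}\ \
\min_{x\in\mathcal F,\ \|x\|=1}\|Kx\|,
\]
with $\kappa_d=0$ if $\dim\H<d$.

\begin{lem}\label{l:basic}
Set $\mathcal N=\ker(\id-K^*K)$. The following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{b:lip} $\|\JJ\x-\JJ\x'\|\le4\|\x-\x'\|_\vv$ for all $\x$ and
$\x'$ in $\hh$.
\item\label{b:ker} $\ker\vv=\{(n,Kn)\mid n\in\mathcal N\}$, and this
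subspace is isotropic.
\item\label{b:N} There is an isotropic subspace $\NN$, invariant under
$\vv$, such that $\dim\NN<d$ and
$(1-\kappa_d)\|\x-P_\NN\x\|^2\le\|\x\|_\vv^2$ for all $\x\in\hh$.
\item\label{b:closed} $\kappa_d<1$ if and only if $\ran\vv$ is closed
and $\dim\ker\vv<d$.
\end{enumerate}
\end{lem}
\begin{proof}
\ref{b:lip}: Since $\|K\|\le1$, both $\|x-K^*u\|$ and $\|u-Kx\|$ are at
most $\|(x,u)\|_\vv$. Proximity operators are nonexpansive, so the two
components of $\JJ$ are $1$- and $3$-Lipschitz with respect to
$\|\cdot\|_\vv$.

\ref{b:ker}: The formula is immediate, and
$\scal{\Ss(n,Kn)}{(n',Kn')}=\scal{n}{n'}-\scal{Kn}{Kn'}=0$.

\ref{b:N}: Let $\NN$ be the spectral subspace of $\bm X=\id-\vv$ for
$]\kappa_d,1]$. The invariance and the inequality follow from the
spectral theorem. Every nonzero $(x,u)\in\NN$ satisfies
\[
2\|Kx\|\|u\|\ge\scal{\bm X(x,u)}{(x,u)}>\kappa_d(\|x\|^2+\|u\|^2)
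\ge2\kappa_d\|x\|\|u\|,
\]
so that $\|Kx\|>\kappa_d\|x\|$ and, in particular, $x\ne0$. A
$d$-dimensional subspace of $\NN$ would therefore project onto a
$d$-dimensional subspace of $\H$ contradicting the definition of
$\kappa_d$. Thus $\dim\NN<d$, and $\NN$ is spanned by eigenvectors of
$\bm X$ with positive eigenvalues. Since $\Ss\bm X=-\bm X\Ss$, the
operator $\Ss$ sends them into eigenspaces with negative eigenvalues.
Hence $\Ss\NN\perp\NN$.

\ref{b:closed}: The direct implication follows from \ref{b:N}.
Conversely, if $\ran\vv$ is closed, there is $\alpha>0$ such that
$\|\cdot\|_\vv^2\ge\alpha\|\cdot\|^2$ on $(\ker\vv)^\perp$. For
$x\perp\mathcal N$ we have $(x,Kx)\perp\ker\vv$, whence
$\|x\|^2-\|Kx\|^2=\|(x,Kx)\|_\vv^2\ge\alpha\|x\|^2$. If
$\dim\mathcal N<d$, every $d$-dimensional subspace of $\H$ contains such
a unit vector $x$, and so $\kappa_d<1$.
\end{proof}

\subsection{An inequality for convex problems}
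Let $I$ be a finite set. We say that $\omega\in\R^{I\times I}$ is
\emph{balanced} if it is antisymmetric and its rows sum to zero. For
families $y=(y_i)_{i\in I}$ and $v=(v_i)_{i\in I}$ in a Hilbert space,
set
\begin{equation}\label{e:Psi}
\Psi_\omega(y,v)=\sum_{i,j}\omega_{ij}\scal{v_i}{y_j}
-\frac12\sum_{i,j}|\omega_{ij}|\scal{v_i-v_j}{y_i-y_j}.
\end{equation}
For balanced $\omega$, this bilinear form does not change when either
family is translated. The first part of the next lemma is a weighted
form of cyclic monotonicity \cite{Rock}, of the kind used as a
certificate in performance estimation \cite{DT}.

\begin{lem}\label{l:Psi}
Let $\omega$ be balanced.
\begin{enumerate}[label=(\roman*)]
\item\label{p:sub} If $\phi$ is proper and convex and
$\zeta_i\in\partial\phi(z_i)$ for all $i$, then
$\Psi_\omega(z,\zeta)\le0$.
\item\label{p:skew} Let $S$ be skew, let $s\in\R^I$ satisfy $\omega s=0$,
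and let $z_i=a+s_ia'+\ell_i$, where the $\ell_i$ lie in a common
isotropic subspace. Then $\Psi_\omega(z,Sz)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
\ref{p:sub}: The numbers
$\beta_{ij}=\phi(z_j)-\phi(z_i)-\scal{\zeta_i}{z_j-z_i}$ are nonnegative
and $\beta_{ij}+\beta_{ji}=\scal{\zeta_i-\zeta_j}{z_i-z_j}$. As the rows
and columns of $\omega$ sum to zero,
\[
\sum_{i,j}\omega_{ij}\scal{\zeta_i}{z_j}=-\sum_{i,j}\omega_{ij}\beta_{ij}
\le\frac12\sum_{i,j}|\omega_{ij}|(\beta_{ij}+\beta_{ji}).
\]
\ref{p:skew}: The second sum in \eqref{e:Psi} vanishes because $S$ is
skew. In the first one, $\omega$ annihilates every term containing $a$
or $a'$, and what remains is
$\sum_{i,j}\omega_{ij}\scal{S\ell_i}{\ell_j}=0$.
\end{proof}

By \eqref{e:incl} and Lemma~\ref{l:Psi}\ref{p:sub}, for all $f$ and $g$,
every balanced $\omega$, and every family $(\x_i)_{i\in I}$ in $\hh$,
\begin{equation}\label{e:key}
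\Psi_\omega\big(\z,\vv(\x-\z)\big)\le\Psi_\omega(\z,\Ss\z),
\qquad\text{where }\z_i=\JJ\x_i .
\end{equation}
We now construct weights which satisfy the hypothesis of
Lemma~\ref{l:Psi}\ref{p:skew} and still detect the shear
$(t,s)\mapsto(s^+,0)$.

\begin{lem}\label{l:cert}
There exist a finite family $b_i=(t_i,s_i)$, $i\in I$, in
$\R^2\smallsetminus\{0\}$, not contained in a line, and a balanced
matrix $\omega$ such that
\begin{equation}\label{e:cert}
\omega s=0,\qquad\sum_{i,j}\omega_{ij}s_i^+t_j=400,\qquad
\frac12\sum_{i,j}|\omega_{ij}|\,\|b_i-b_j\|^2=52.
\end{equation}
\end{lem}
\begin{proof}
Index the rows and columns of
\[
\gamma=\begin{pmatrix}0&3&0&-1\\-3&0&-3&0\\0&3&0&3\\1&0&-3&0\end{pmatrix}
\]
by $\{-1,0,1,2\}$. Its row sums are $(\alpha_l)=(2,-6,6,-2)$, and
$\sum_{l'}\gamma_{ll'}(l'-l)=0$ for every $l$. Set $m=10^4$,
$I=\{0,\dots,m\}\times\{-1,0,1,2\}$, and $b_{(k,l)}=(1+k/100,\,l)$.
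Define
\[
\omega_{(k,l),(k+1,l)}=-\omega_{(k+1,l),(k,l)}=\alpha_l\quad(0\le k<m),
\qquad
\omega_{(m,l),(m,l')}=-\omega_{(0,l),(0,l')}=\gamma_{ll'},
\]
and let the other entries be zero. Then $\omega$ is balanced and
$\sum_j\omega_{ij}(s_j-s_i)=0$ for all $i$, that is, $\omega s=0$. Next,
\[
\sum_{i,j}\omega_{ij}s_i^+t_j=\sum_{i,j}\omega_{ij}s_i^+(t_j-t_i)
=\frac{2m}{100}\sum_l\alpha_l\,l^+=400.
\]
In the last expression in \eqref{e:cert}, the horizontal pairs
contribute $16m/100^2=16$, and each of the two extreme columns
contributes $3+3+3+9=18$.
\end{proof}

\section{Convex shadows of primal-dual algorithms}\label{s:main}

We start with the construction. Let $T=J_C$ with $C$ maximally monotone
on $\X$, and let
\[
F(y,v)=\sup_{(y',v')\in\gra C}
\big(\scal{y}{v'}+\scal{y'}{v}-\scal{y'}{v'}\big)
\]
be the Fitzpatrick function of $C$. If $(y,v)\in\gra C$, monotonicity
shows that the supremum is attained at $(y,v)$, so that
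$(v,y)\in\partial F(y,v)$. This observation is due to Fitzpatrick
\cite{Fitz}; see \cite{SZ} for its role in Minty's theorem. It can be
written as
\begin{equation}\label{e:fitz}
\prox_F(w,w)=(Tw,\,w-Tw).
\end{equation}
We store the second component in directions where $\|\cdot\|_\vv$ is
small.

\begin{prop}\label{p:lift}
Suppose that $\max\{\dim\H,\dim\G\}\ge2\dim\X$ and that one of the
following holds:
\begin{enumerate}[label=(\alph*)]
\item $\dim\ker\vv\ge\dim\X$ and $\kappa=1$.
\item $\X=\R^d$ and $0<\kappa<\kappa_d$.
\end{enumerate}
Then, for every firmly nonexpansive $T\colon\X\to\X$, there exist $f$,
$g$, and an embedding $\EE$ such that
\[
(\forall w\in\X)\quad\|\JJ\EE w-\EE Tw\|_\vv\le
5\sqrt{1-\kappa}\,\max\{\|w\|,\|w-Tw\|\}.
\]
\end{prop}
\begin{proof}
Write $y=Tw$, $v=w-Tw$, and $\mu=\max\{\|w\|,\|v\|\}$. It is enough to
find $f$, $g$, and a linear map $\EE_0$ such that
\begin{equation}\label{e:E0}
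\|\EE_0w\|_\vv=\sqrt2\|w\|,\qquad
\|\JJ\EE_0w-\EE_0y\|_\vv\le\big(\sqrt{2(1-\kappa)}+5(1-\kappa)\big)\mu .
\end{equation}
Indeed, we then apply this to $T(\sqrt2\,\cdot)/\sqrt2$ and take
$\EE=\EE_0/\sqrt2$.

There is a linear isometry $U\colon\X\to\H$ with
$\|KUw\|\ge\kappa\|w\|$ for all $w$. If $\X$ is infinite dimensional, we
choose $\ran U$ of codimension at least $\dim\X$ in $\mathcal N$. Polar
decomposition gives $KU=WD$, where $W\colon\X\to\G$ is a linear isometry
and $D$ is self-adjoint with $\kappa\,\id\le D\le\id$. For any such $D$,
\eqref{e:fitz} shows that $(y',v')=\prox_F(w,Dw)$ satisfies
\begin{equation}\label{e:pert}
\|(y',v')-(y,v)\|\le(1-\kappa)\mu .
\end{equation}

Suppose first that $\dim\G\ge2\dim\X$, which is automatic for infinite
dimensional $\X$. Take a linear isometry
$W_1\colon\X\to(\ran W)^\perp$. Let $f$ be the indicator function of
$\ran U$, let $g^*(W_1a+Wa')=F(a,a')$, with $g^*=+\infty$ elsewhere, and
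set $\EE_0w=(Uw,W_1w)$. Since $U^*K^*W_1=0$, we have
$\|\EE_0w\|_\vv^2=2\|w\|^2$ and $\JJ\EE_0w=(Uw,W_1y'+Wv')$. Hence
\[
\JJ\EE_0w-\EE_0y=(Uv,Wv)+\big(0,\ W_1(y'-y)+W(v'-v)\big).
\]

Otherwise $\X$ is finite dimensional and $\dim\H\ge2\dim\X$. From
$U^*K^*W=D$ we get $\|K^*Ww\|\ge\kappa\|w\|$. By a second polar
decomposition, we may redefine $U$ and $D$ so that $K^*W=UD$. Take a
linear isometry $U_1\colon\X\to(\ran U)^\perp$. Let
$f(U_1a+Ua')=F(a,a')$, with $f=+\infty$ elsewhere, let $g^*$ be the
indicator function of $\ran W$, and set $\EE_0w=(U_1w,-Ww)$. Again
$\|\EE_0w\|_\vv^2=2\|w\|^2$, and now
$\JJ\EE_0w=(U_1y'+Uv',\,W(2Dv'-w))$. Hence
\[
\JJ\EE_0w-\EE_0y=(Uv,Wv)+\big(U_1(y'-y)+U(v'-v),\ 2W(Dv'-v)\big).
\]

In both cases
$\|(Uv,Wv)\|_\vv^2=2\|v\|^2-2\scal{Dv}{v}\le2(1-\kappa)\mu^2$. By
\eqref{e:pert} and $\|(x,u)\|_\vv\le\|x\|+\|u\|$, the remaining term has
seminorm at most $5(1-\kappa)\mu$. This proves \eqref{e:E0}.
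\end{proof}

The construction uses one copy of $\X$ inside $\ker\vv$, and two copies
inside $\H$ or $\G$. Our first theorem shows that no other construction
can use less, even for a linear variational inequality on a ball.

\begin{teo}\label{t:exact}
Let $\dim\X\ge2$, let $\Pi\subset\X$ be a two-dimensional subspace, and
let $Q$ be the linear operator which rotates $\Pi$ by $\pi/2$ and
vanishes on $\Pi^\perp$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item\label{x:all} Every firmly nonexpansive operator on $\X$ is a
convex shadow.
\item\label{x:one} $J_{Q+N_\B}$ is a convex shadow.
\item\label{x:dim} $\dim\ker\vv\ge\dim\X$ and
$\max\{\dim\H,\dim\G\}\ge2\dim\X$.
\end{enumerate}
\end{teo}
\begin{proof}
Proposition~\ref{p:lift} gives \ref{x:dim}$\Rightarrow$\ref{x:all}, and
\ref{x:all}$\Rightarrow$\ref{x:one} holds because $C=Q+N_\B$ is
maximally monotone. Assume that \eqref{e:shadow} holds for $T=J_C$. For
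$(y,v)\in\gra C$ set
\[
\z(y,v)=\JJ\EE(y+v)-\JJ\EE0,\qquad
\bm\zeta(y,v)=\vv\dE v-\Ss\z(y,v).
\]
Both vanish at $(0,0)$, and $\z(y,v)-\dE y\in\ker\vv$. By
\eqref{e:incl}, there are convex functions $\phi_1$ and $\phi_2$,
obtained from $f$ and $g^*$ by translating and adding linear forms, such
that $\bm\zeta(y,v)\in\partial(\phi_1\oplus\phi_2)(\z(y,v))$. Moreover,
\begin{equation}\label{e:tight}
\scal{\bm\zeta(y,v)-\bm\zeta(y',v')}{\z(y,v)-\z(y',v')}
=\scal{v-v'}{y-y'}.
\end{equation}

\emph{Step 1: the ball.} For $y\in\B$ write $\z(y,Qy)=(z_1(y),z_2(y))$
and $\bm\zeta(y,Qy)=(\zeta_1(y),\zeta_2(y))$. For two such points
\eqref{e:tight} is zero, so \eqref{e:para} yields
\begin{equation}\label{e:mix}
(\forall y,y'\in\B)(\forall i\in\{1,2\})\quad
\zeta_i(y')\in\partial\phi_i(z_i(y)).
\end{equation}
Apply monotonicity to the pairs $(z_i(y),\zeta_i(y'))$ and $(0,0)$, and
then to $(z_i(y),0)$ and $(0,\zeta_i(y'))$. This gives
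$z_i(y)\perp\zeta_i(y')$. Hence $z_1(y)$ is the projection of
$z_1(y)+\zeta_1(y)$ onto the closed span of $z_1(\B)$. Now
$z_1(y)+\zeta_1(y)$ is the first component of $\vv\dE(y+Qy)$, and
$z_2(y)-Kz_1(y)$ is the second component of $\vv\dE y$. Therefore each
$z_i$ is the restriction to $\B$ of a linear operator $E_i$, which is
bounded by Lemma~\ref{l:basic}\ref{b:lip}.

Since $(E_1,E_2)-\dE$ takes its values in $\ker\vv$, we have
$\vv\dE=(\Lambda_1,\Lambda_2)$, with $\Lambda_1=E_1-K^*E_2$ and
$\Lambda_2=E_2-KE_1$, and $E_1^*\Lambda_1+E_2^*\Lambda_2=\id$. Thus
$\zeta_i(y)=A_iy$, where
\[
A_1=\Lambda_1Q-K^*E_2,\qquad A_2=\Lambda_2Q+KE_1,\qquad E_i^*A_i=0.
\]
Set $D=E_1^*\Lambda_1$. From $E_1+A_1=\Lambda_1(\id+Q)$ and
$E_2-A_2=\Lambda_2(\id-Q)$ we obtain
\begin{equation}\label{e:gram}
E_1^*E_1=D(\id+Q),\qquad E_2^*E_2=(\id-D)(\id-Q).
\end{equation}

\emph{Step 2: the normal directions.} Let $\|\nu\|=1$. Then
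$(\nu,Q\nu+\nu)\in\gra C$ and, for some $n_1\in\mathcal N$ and
$n_2=Kn_1$,
\[
\z(\nu,Q\nu+\nu)=(E_1\nu+n_1,E_2\nu+n_2),\qquad
\bm\zeta(\nu,Q\nu+\nu)=(A_1\nu+m_1,A_2\nu+m_2),
\]
where $m_1=\Lambda_1\nu-n_1$ and $m_2=\Lambda_2\nu+n_2$. For this point
and $(\nu,Q\nu)$, \eqref{e:tight} is again zero. So
$A_i\nu+m_i\in\partial\phi_i(E_i\nu)$ and
$A_i\nu\in\partial\phi_i(E_i\nu+n_i)$. By \eqref{e:mix} we may compare
these with $A_i\nu\in\partial\phi_i(E_iy)$ and
$A_iy\in\partial\phi_i(E_i\nu)$, respectively. We get
$\scal{E_i^*m_i}{\nu-y}\ge0$ and $\scal{A_i^*n_i}{\nu-y}\ge0$ for all
$y\in\B$, that is,
\begin{equation}\label{e:normal}
E_i^*m_i\in\R_+\nu,\qquad A_i^*n_i\in\R_+\nu\qquad(i=1,2).
\end{equation}
As $E_1^*m_1=D\nu-E_1^*n_1$ and $E_2^*m_2=\nu-D\nu+E_2^*n_2$, both
$E_1^*n_1$ and $E_2^*n_2$ lie in $D\nu+\R\nu$. Hence, for some
$c(\nu)\in\R$,
\begin{equation}\label{e:c}
\Lambda_1^*n_1=-\Lambda_2^*n_2=E_1^*n_1-E_2^*n_2=c(\nu)\nu .
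\end{equation}
It follows that $A_1^*n_1=-c(\nu)Q\nu-E_2^*n_2$ and
$A_2^*n_2=c(\nu)Q\nu+E_1^*n_1$. Together with \eqref{e:normal}, this
gives
\begin{equation}\label{e:c2}
A_1^*n_1+A_2^*n_2=c(\nu)\nu,\qquad c(\nu)\ge0,\qquad
D\nu+c(\nu)Q\nu\in\R\nu .
\end{equation}

\emph{Step 3: $E_1$ and $E_2$ are bounded below, and $c(\nu)>0$ outside
a proper subspace $\X_0$.} Suppose that $\dim\X\ge3$. By \eqref{e:c2},
$D$ leaves $\Pi$ invariant and every nonzero vector of $\Pi^\perp$ is an
eigenvector of $D$, so $D=a\,\id$ on $\Pi^\perp$. Applying \eqref{e:c2}
in the direction $\xi+\xi'$, with $\xi\in\Pi$ and
$0\ne\xi'\in\Pi^\perp$, we find $(D-a\,\id)\xi\in\R Q\xi$ for every
$\xi\in\Pi$. Hence $D=a\,\id-a'Q$ for some $a'\in\R$. The two operators
in \eqref{e:gram} are self-adjoint, which forces $a=a'$ and $a+a'=1$.
Thus $E_i^*E_i=(\id-Q^2)/2\ge\id/2$, and $c(\nu)=1/2$ for
$\nu\notin\Pi^\perp$.

Suppose that $\dim\X=2$. Then
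$c(\nu)=-\scal{D\nu}{Q\nu}=\scal{(\id-D)\nu}{Q\nu}$ is a nonnegative
quadratic form. If it were zero, $D$ would be a scalar, and the
self-adjointness in \eqref{e:gram} would give both $D=0$ and $D=\id$. So
its zeros form a proper subspace. By \eqref{e:gram},
\[
2c(\nu)=-\scal{E_1(\id-Q)\nu}{E_1Q\nu}=\scal{E_2(\id+Q)\nu}{E_2Q\nu}.
\]
In particular $E_i\ne0$. If $E_i$ had rank one, $c$ would be a product
of two independent linear forms and would change sign. Hence $E_1$ and
$E_2$ are injective.

\emph{Step 4: conclusion.} By \eqref{e:c},
$\X=\X_0\cup\Lambda_1^*(\mathcal N)$. By \eqref{e:normal} and
\eqref{e:c2}, $\X=\X_0\cup\ran A_1^*\cup\ran A_2^*$. A real vector space
is not a finite union of proper subspaces. Hence
$\Lambda_1^*(\mathcal N)=\X$, which gives $\dim\ker\vv\ge\dim\X$, and
$A_i^*$ is onto for some $i$. For this $i$, the operators $A_i$ and
$E_i$ are bounded below and have orthogonal ranges in the same space,
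$\H$ or $\G$. That space has dimension at least $2\dim\X$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The proof of \ref{x:one}$\Rightarrow$\ref{x:dim} uses only
monotonicity and \eqref{e:para}. It therefore applies to inclusions with
arbitrary paramonotone maximally monotone operators.
\item The assumption $\dim\X\ge2$ is needed. A firmly nonexpansive
operator on $\R$ is a proximity operator, so it is a convex shadow with
$g=0$ as soon as $\H\ne\{0\}$.
\item If \eqref{e:shadow} holds and $Tw=w$, then $\JJ\EE w$ solves
Problem~\ref{prob} by \eqref{e:incl}. Moreover, \eqref{e:shadow}
transfers every scheme based on affine combinations of past iterates and
their images, such as inertial and Halpern iterations.
\end{enumerate}
\end{rem}

The preceding proof exploits equality cases and gives no estimate when
\eqref{e:shadow} holds only approximately. For this we use
\eqref{e:key}.

\begin{teo}\label{t:approx}
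There is an absolute constant $c>0$ such that, for every integer $d\ge2$
with $\max\{\dim\H,\dim\G\}\ge2d$,
\[
c\sqrt{1-\kappa_d}\le\Delta_d\le5\sqrt{1-\kappa_d}.
\]
In particular, $\Delta_d=0$ if and only if $\dim\ker\vv\ge d$ or
$\ran\vv$ is not closed.
\end{teo}
\begin{proof}
If $T$ is firmly nonexpansive and $T0=0$, then $\|Tw\|\le\|w\|$ and
$\|w-Tw\|\le\|w\|$. For $\kappa_d>0$, the upper bound follows from
Proposition~\ref{p:lift} by letting $\kappa\uparrow\kappa_d$. For
$\kappa_d=0$, let $f$ and $g^*$ be the indicator functions of $\{0\}$
and let $\EE$ be a linear isometry into $\H\times\{0\}$ or
$\{0\}\times\G$. Then $\JJ=0$, so $\Delta_d\le1$. The last assertion
follows from the two bounds and Lemma~\ref{l:basic}\ref{b:closed}.

For the lower bound we may assume that $\kappa_d<1$. Let $\mathcal A$ be
a maximal set of unit vectors of $\R^d$ with mutual distances at least
$1$, and define
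\[
Cy=y+\sum_{a\in\mathcal A}
\Big(\frac1{20}-\Big\|y-\frac a5\Big\|\Big)^+a .
\]
The terms of the sum are nonexpansive and supported in disjoint closed
balls, so the sum is nonexpansive. Hence $C$ is maximally monotone and
$2$-Lipschitz, and $C0=0$. Set $T=J_C$. Let $f$, $g$, and $\EE$ satisfy
$\|\JJ\EE w-\EE Tw\|_\vv\le\varepsilon$ on $\B$, and set
$\theta=\varepsilon/\sqrt{1-\kappa_d}\ge\varepsilon$.

Let $\NN$ be as in Lemma~\ref{l:basic}\ref{b:N}. Since $\dim\NN<d$,
there is a unit vector $e\in\R^d$ such that $\Ss\dE e\perp\NN$. Then
$\NN+\R\dE e$ is isotropic. By maximality, some $a\in\mathcal A$
satisfies $\scal{a}{e}>1/2$. Take a unit vector $e'\perp e$ and, with
the notation of Lemma~\ref{l:cert}, set
\[
y_i=\frac a5-\frac{e'}{20}+\delta(t_ie+s_ie'),\qquad v_i=Cy_i,\qquad
w_i=y_i+v_i .
\]
For small $\delta>0$, these vectors lie in $\B$, and
$\|y_i-a/5\|=1/20-\delta s_i+O(\delta^2)$. Thus
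$v_i=y_i+\delta s_i^+a+O(\delta^2)$. We have
$\sum_{i,j}\omega_{ij}\scal{y_i}{y_j}=0$ and
$\sum_j\omega_{ij}y_j=\delta(\sum_j\omega_{ij}t_j)e$, so \eqref{e:cert}
yields
\[
\Psi_\omega(y,v)\ge400\scal{a}{e}\delta^2-104\,\delta^2-O(\delta^3).
\]
We can therefore fix an absolute constant $\delta$ for which
$\Psi_\omega(y,v)\ge\delta^2$.

Set $\x_i=\EE w_i$ and $\z_i=\JJ\x_i=\EE y_i+\bm r_i$. Then
$\|\bm r_i\|_\vv\le\varepsilon$ and $\x_i-\z_i=\dE v_i-\bm r_i$, whence
\begin{equation}\label{e:left}
\Psi_\omega\big(\z,\vv(\x-\z)\big)=\Psi_\omega(y,v)+O(\theta+\theta^2).
\end{equation}
Next, $\bm r_i'=\bm r_i-P_\NN\bm r_i$ satisfies $\|\bm r_i'\|\le\theta$.
The vector $\z_i-\bm r_i'=\EE y_i+P_\NN\bm r_i$ is the sum of a constant
vector, of $s_i\delta\dE e'$, and of an element of $\NN+\R\dE e$. So
$\Psi_\omega(\z-\bm r',\Ss(\z-\bm r'))=0$ by
Lemma~\ref{l:Psi}\ref{p:skew}. Since $\|\z_i-\z_j\|\le8$ by
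Lemma~\ref{l:basic}\ref{b:lip}, bilinearity and translation invariance
give
\begin{equation}\label{e:right}
\Psi_\omega(\z,\Ss\z)=O(\theta+\theta^2).
\end{equation}
From \eqref{e:key}, \eqref{e:left}, and \eqref{e:right} we get
$\delta^2\le O(\theta+\theta^2)$. Hence $\theta$ is bounded below by a
positive absolute constant.
\end{proof}

Condition \eqref{e:shadow} asks for all the trajectories of $T$ to be
reproduced by one pair $(f,g)$. The next result shows that the kernel is
needed even if $f$ and $g$ may depend on the trajectory.

\begin{teo}\label{t:orbit}
For every integer $d\ge2$ there exist a firmly nonexpansive operator $T$
on $\R^d$, with $T0=0$, and a point $w_0\in\R^d$ with the following
property. Let $(\lambda_n)_{n\in\N}$ be a sequence in $]0,2]$ with
$\sum_n\lambda_n=+\infty$, and define $(w_n)_{n\in\N}$ by \eqref{e:KM}.
If a sequence generated by \eqref{e:alg} for some instance of
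Problem~\ref{prob} satisfies
\[
(\forall n,m\in\N)\quad\|\x_n-\x_m\|_\vv=\|w_n-w_m\|,
\]
then $\dim\ker\vv\ge d$.
\end{teo}
\begin{proof}
Take $T$ and $w_0$ from Proposition~\ref{p:spiral}, so that $w_n\to0$
and the $w_n$ affinely span $\R^d$. For finitely supported coefficients
with $\sum_nc_n=0$ we have
\[
\Big\|\sum_nc_n\x_n\Big\|_\vv^2
=-\frac12\sum_{n,m}c_nc_m\|\x_n-\x_m\|_\vv^2=\Big\|\sum_nc_nw_n\Big\|^2.
\]
Hence the affine map $\EE$ which sends $w_n$ to $\x_n$ along an affine
basis is an embedding, and $\x_n-\EE w_n\in\ker\vv$ for all $n$. Since
$\lambda_n>0$, \eqref{e:alg} and \eqref{e:KM} then give
$\JJ\x_n-\EE Tw_n\in\ker\vv$. By Lemma~\ref{l:basic}\ref{b:lip},
$\JJ\x_n$ converges to some $\z_\infty$, and
\begin{equation}\label{e:zinf}
\|\JJ\x_n-\z_\infty\|\le4\|w_n\|,\qquad
\JJ\x_n-\z_\infty-\dE Tw_n\in\ker\vv .
\end{equation}

Suppose that $\dim\ker\vv<d$. Choose a unit vector $e$ with
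$\Ss\dE e\perp\ker\vv$, so that $\ker\vv+\R\dE e$ is isotropic. Let
$\delta_k$, $n(i,k)$, $y$, $v$, and $\omega'$ be given by
Proposition~\ref{p:spiral} for this $e$. By \eqref{e:zinf}, the vectors
$(\JJ\x_{n(i,k)}-\z_\infty)/\delta_k$ stay in a bounded subset of a
finite dimensional space. Along a subsequence they converge to points
$\bar\z_i\in\dE y_i+\ker\vv$. Apply \eqref{e:key} to
$(\x_{n(i,k)})_{i\in I}$ and $\omega'$, divide by $\delta_k^2$, and pass
to the limit. Using Lemma~\ref{l:Psi}\ref{p:skew}, we obtain
\[
0<\Psi_{\omega'}(y,v)\le\Psi_{\omega'}(\bar\z,\Ss\bar\z)=0,
\]
a contradiction.
\end{proof}

\begin{rem}
\begin{enumerate}
\item Let $\max\{\dim\H,\dim\G\}\ge2d$. There are exactly three cases.
If $\dim\ker\vv\ge d$, convex problems reproduce every KM iteration in
$\R^d$. If $\dim\ker\vv<d$ and $\ran\vv$ is not closed, then
$\Delta_d=0$, but some trajectories are never reproduced exactly. If
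$\dim\ker\vv<d$ and $\ran\vv$ is closed, then $\Delta_d>0$.
\item The constant $c$ given by our proof is very small, and we have not
tried to optimize it. We do not know whether a single trajectory can
also force $\max\{\dim\H,\dim\G\}\ge2d$.
\end{enumerate}
\end{rem}

\subsection{Case $L=\id$: Douglas--Rachford splitting}\label{s:DR}
For DRS the kernel of $\vv$ is as large as $\H$, and the binding
constraint is the doubling of the dimension. Write $R_f=2\prox_f-\id$.

\begin{prop}
Let $d\ge2$, $\H=\G=\R^n$, and $L=\id$.
\begin{enumerate}[label=(\roman*)]
\item\label{d:1} Every nonexpansive operator on $\R^d$ is isometrically
conjugate to the restriction of some $R_g\circ R_f$ to an invariant
affine subspace of $\R^n$ if and only if $n\ge2d$.
\item\label{d:2} If $n\ge2d$, $\Upsilon=\tau\id$, $\Sigma=\sigma\id$,
and $\sigma\tau\le1$, then
$\frac{c}{\sqrt2}\sqrt{1-\sigma\tau}\le\Delta_d\le5\sqrt{1-\sigma\tau}$.
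\end{enumerate}
\end{prop}
\begin{proof}
\ref{d:1}: Take $\Upsilon=\Sigma=\id$. Then $\|(x,u)\|_\vv=\|x-u\|$ and
$\dim\ker\vv=n$. By Moreau's identity, $(p,q)=\JJ(x,u)$ satisfies
$p-q=\frac12(\id+R_g\circ R_f)(x-u)$, as in \cite{BR,CP}. So $T$ is a
convex shadow if and only if $2T-\id$ has the stated representation, and
Theorem~\ref{t:exact} applies.
\ref{d:2}: Use Theorem~\ref{t:approx} with $\kappa_d=\sqrt{\sigma\tau}$.
\end{proof}

\section{An example from total variation reconstruction}\label{s:TV}
In the experiments of \cite{BR}, $\H$ is the space of $N\times N$
images, $\G=\H^3$, $L=(D_1,D_2,\id)$, $\Upsilon=\tau\id$, and $\Sigma$
multiplies the three blocks by $\sigma_1$, $\sigma_2$, and $\sigma_3$.
The step-sizes satisfy
$\tau(\sigma_1\|D_1\|^2+\sigma_2\|D_2\|^2+\sigma_3)=1$. Let $N\ge2$, and
let $D_1$ and $D_2$ be the forward differences with Neumann boundary
conditions. The discrete cosine basis diagonalizes both operators
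$D_i^*D_i$, with eigenvalues $4\cos^2(\pi j/2N)$, $1\le j\le N$. Hence
the eigenvalues of $\id-K^*K$ are
\[
\tau(\sigma_1a_j+\sigma_2a_k),\qquad
a_j=4\sin\frac{\pi(j-1)}{2N}\,\sin\frac{\pi(j+1)}{2N},\qquad
1\le j,k\le N.
\]
Only $(j,k)=(1,1)$ gives zero, so $\dim\ker\vv=1$. By
Theorem~\ref{t:orbit}, some planar KM trajectory is not reproduced by
any $f$ and $g$, however large the image is.

The approximation error, on the other hand, decreases with the
resolution. Take $\sigma_1=\sigma_2=\sigma_3$, so that
$\tau\sigma_1\in[1/9,1/5]$. The number $a_j$ is comparable to
$(j^2-1)/N^2$, and the $d$th smallest value of $j^2+k^2-2$ lies between
$d-1$ and $8d$. Theorem~\ref{t:approx} therefore gives, up to absolute
constants,
\[
\Delta_d\asymp\frac{\sqrt d}{N}\qquad(2\le d\le N^2).
\]
On the infinite grid, where $\H=\ell^2(\mathbb Z^2)$, the number $1$
belongs to the spectrum of $K^*K$ and is not an eigenvalue. Thus
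$\ker\vv=\{0\}$ and $\ran\vv$ is not closed. In this case $\Delta_d=0$
for every $d$, although exact reproduction still fails for $d=2$.

\section{Appendix}
The trajectory below is a tight spiral, slightly sheared, whose plane
turns more and more slowly through all positions. We keep $I$,
$b_i=(t_i,s_i)$, and $\omega$ from Lemma~\ref{l:cert}.

\begin{prop}\label{p:spiral}
Let $d\ge2$. There exist a firmly nonexpansive $T\colon\R^d\to\R^d$,
with $T0=0$, and $w_0\in\R^d$ such that the following holds for every
$(\lambda_n)_{n\in\N}$ in $]0,2]$ with $\sum_n\lambda_n=+\infty$. The
sequence \eqref{e:KM} converges to $0$ and affinely spans $\R^d$.
Moreover, for every unit vector $e$ there exist a unit vector
$e'\perp e$, positive numbers $\delta_k\to0$, indices $n(i,k)$, and a
balanced matrix $\omega'$ such that the limits
\[
y_i=\lim_{k}\frac{Tw_{n(i,k)}}{\delta_k},\qquad
v_i=\lim_{k}\frac{w_{n(i,k)}-Tw_{n(i,k)}}{\delta_k}\qquad(i\in I)
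\]
exist, $y_i=t_i'e+s_i'e'$ with $\omega's'=0$, and
$\Psi_{\omega'}(y,v)>0$.
\end{prop}
\begin{proof}
Throughout, $\eta\in\left]0,1/32\right]$ is a sufficiently small
absolute constant, and the implied constants do not depend on it.

\emph{Step 1: the operator.} Identify $\R^2$ with the plane $\Pi$
spanned by the first two basis vectors $e_1$ and $e_2$. Let $P$ be the
projection onto $\Pi^\perp$, and set $Q(t,s,\xi)=(-s,t,0)$ and
$C_0(t,s,\xi)=(t+s^+,s,0)$. The operator $G_0=Q+P+\eta C_0$ is
positively homogeneous, $(1+2\eta)$-Lipschitz, and $\eta/2$-strongly
monotone.

Choose an $\eta/10$-Lipschitz curve $U\colon\R\to SO(d)$ such that, as
$r\to-\infty$, its Lipschitz constant on $]-\infty,r]$ tends to $0$ and
every element of $SO(d)$ is a cluster point of $U(r)$. It suffices to
join the terms of a dense sequence by arcs run more and more slowly. Set
$G^r=U(r)G_0U(r)^*$, and define $G0=0$ and $Gw=G^{\log\|w\|}w$ for
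$w\ne0$. We have $\|G^rw-G^{r'}w\|\le\frac\eta4|r-r'|\|w\|$. If
$0<\|w\|\le\|w'\|$ and $r'=\log\|w'\|$, it follows that
\[
\|(Gw'-Gw)-(G^{r'}w'-G^{r'}w)\|\le\frac\eta4\|w\|\log\frac{\|w'\|}{\|w\|}
\le\frac\eta4\|w'-w\|.
\]
Hence $G$ is $2$-Lipschitz and $\eta/4$-strongly monotone. Since
$4\eta^2\le\eta/4$, the operators $\eta^2G$ and $T=\id-\eta^2G$ are
firmly nonexpansive. We take $w_0=U(0)e_1$.

\emph{Step 2: the trajectory.} With $h_n=\eta^2\lambda_n\le2\eta^2$,
\eqref{e:KM} reads $w_{n+1}=w_n-h_nGw_n$. Therefore
\[
(1-2h_n)^2\|w_n\|^2\le\|w_{n+1}\|^2\le(1-\eta h_n/4)\|w_n\|^2.
\]
So $r_n=\log\|w_n\|$ decreases to $-\infty$, with steps $O(h_n)$. Set
$U_n=U(r_n)$, $\theta_n=U_n^*w_n/\|w_n\|$, $\rho_n=\|P\theta_n\|$, and
$\mu_n=\|w_{n+1}\|/\|w_n\|$. Let $\gamma_n\le\eta$ be the Lipschitz
constant of $U$ on $]-\infty,r_n]$, so that $\gamma_n\to0$. Then
\begin{equation}\label{e:theta}
\theta_{n+1}=\frac{\theta_n-h_nG_0\theta_n}{\mu_n}+O(\gamma_nh_n),\qquad
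1\ge\mu_n\ge1-h_n\scal{G_0\theta_n}{\theta_n}\ge1-h_n(2\eta+\rho_n^2).
\end{equation}
If $\rho_n\le1/2$, then $\mu_n\ge1-h_n/2$ and, since $PG_0=P$,
\[
\rho_{n+1}\le(1-h_n/2)\rho_n+O(\gamma_nh_n).
\]
As $\rho_0=0$, induction gives $\rho_n=O(\eta)$ for all $n$. Since
$\sum_nh_n=+\infty$ and $\gamma_n\to0$, it also follows that
$\rho_n\to0$. Now \eqref{e:theta} becomes
\[
\theta_{n+1}=\theta_n-h_nQ\theta_n+O(\eta h_n),\qquad
r_{n+1}=r_n+O(\eta h_n).
\]
Thus the polar angle of the component of $\theta_n$ in $\Pi$ decreases
by $h_n(1+O(\eta))$ at each step, and $r_n$ changes by $O(\eta)$ during
a full turn. Given $b\in\Pi$ with $0<\|b\|\le1$, follow one full turn
from the first index at which $\|w_n\|\le\|b\|$. This yields an index
$n$ such that
\begin{equation}\label{e:dense}
\|U_n^*w_n-b\|=O(\eta)\|b\|.
\end{equation}

\emph{Step 3: the limits.} Given $e$, choose $\bar U\in SO(d)$ with
$\bar Ue_1=e$, set $e'=\bar Ue_2$, and take $\delta_k\to0$ such that
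$U(\log\delta_k)\to\bar U$. Let $n(i,k)$ be the index in \eqref{e:dense}
for $b=\delta_kb_i$. The differences $r_{n(i,k)}-\log\delta_k$ are
bounded, so $U_{n(i,k)}\to\bar U$. Since $\rho_n\to0$, after passing to
a subsequence we have
\[
w_{n(i,k)}/\delta_k\to\bar Ub_i',\qquad\text{where }b_i'\in\Pi
\text{ and }b_i'=b_i+O(\eta).
\]
The affine hull of the trajectory is closed, so it contains $0$, and
hence the vectors $\bar Ub_i'$. These span $\bar U\Pi$, which contains
$e$. As $e$ is arbitrary, the hull is $\R^d$.

By homogeneity of $G_0$, the limits in the statement exist. They are
$v_i=\bar U\hat v_i$ and $y_i=\bar U\hat y_i$, where
$\hat v_i=\eta^2G_0b_i'$ and $\hat y_i=b_i'-\hat v_i$ belong to $\Pi$.
Write $\hat y_i=(t_i',s_i')$. We have
\begin{equation}\label{e:blow}
\hat y_i=b_i+O(\eta),\qquad
\eta^{-3}(\hat v_i-\eta^2Q\hat y_i)=C_0b_i'+\eta^{-1}Q\hat v_i
=C_0b_i+O(\eta).
\end{equation}
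Let $M$ be the orthogonal projector of $\R^I$ onto the orthogonal
complement of $(1,\dots,1)$ and $s'$, and set $\omega'=M\omega M$. Then
$\omega'$ is balanced and $\omega's'=0$. The vectors $(1,\dots,1)$ and
$s$ are independent and annihilated by $\omega$, and $s'=s+O(\eta)$.
Hence $\omega'=\omega+O(\eta)$. Lemma~\ref{l:Psi}\ref{p:skew}, applied
with the isotropic line $\R e_1$, gives
$\Psi_{\omega'}(\hat y,Q\hat y)=0$. Since $C_0$ is $2$-Lipschitz,
\eqref{e:blow} and \eqref{e:cert} finally yield
\[
\Psi_{\omega'}(y,v)=\Psi_{\omega'}(\hat y,\hat v-\eta^2Q\hat y)
=\eta^3\big(\Psi_\omega(b,C_0b)+O(\eta)\big)
\ge\eta^3\big(400-104-O(\eta)\big)>0.\qedhere
\]
\end{proof}

\end{document}
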